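# CUBIC POTENTIALS AND SMOOTH KROTOV FUNCTIONS FOR SINGULAR EXTREMALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For totally singular extremals of problems linear in the control, Dmitruk's Legendre condition for a Pontryagin minimum is an integral inequality on all cycles with velocities in a closed convex set $U\subset R^k$, $0\in\operatorname{int}U$. It has been resolved for the whole space, a stripe, and a planar ellipse. We ask for which $U$ it is always equivalent to an algebraic condition, the existence of a cubic polynomial potential. The answer is: exactly these three sets and two limiting forms of them, a half-space and a planar parabolic region.

For compact $U$ this decides the smoothness of verification functions. A smooth normal extremal with interior control and independent control fields, satisfying the Goh condition and the strict form of Dmitruk's condition, has a $C^{2,1}$ Krotov function on short time intervals. A $C^3$ one is guaranteed only when $U$ is a segment or a planar ellipse. Finally, for compact $U=-U$, the inequality on cycles yields a cubic potential after $U$ is shrunk by a factor $O(\sqrt k\log k)$, and a factor of order $\sqrt k$ can be necessary.

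*Key words:* singular extremal, Pontryagin minimum, Legendre conditions, third variation, cycle, potential, Krotov function.

## 1 Statement of the problem and preliminaries

We deal with optimal control problems for the system

$$\dot x=f_0(x,t)+F(x,t)u,\qquad u\in U\subset R^k,\tag{1}$$

and with their totally singular extremals, along which the Pontryagin function does not depend on $u$. A Pontryagin minimum is a minimum with respect to variations that are uniformly small in $x$, and bounded and small in $L_1$ in $u$. Dmitruk [1, 2, 3] found adjoint necessary and sufficient conditions for it. They differ from those for a weak minimum, which go back to Goh [6], by one condition imposed at each instant separately. It involves a quadratic form taken from the second variation and a cubic term taken from the third. We state it after passing to the face of the control set that contains the examined control, and moving this control to the origin.

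Let $U\subset R^k$ be closed and convex, with $0\in\operatorname{int}U$. A *pair* $(Q,\omega)$ consists of a quadratic form $Q$ on $R^k$ and a vector field $\omega$ whose components are quadratic forms. A *cycle* is a Lipschitz function $y:[0,1]\to R^k$ with $y(0)=y(1)=0$ and $\dot y\in U$ a.e.

**Definition 1.1.** A pair satisfies *condition $L_a$ on $U$* if, for every cycle,

$$\int_0^1\big[Q(y)-(\omega(y),\dot y)\big]\,d\tau\ \ge\ a\int_0^1|y|^2\,d\tau .\tag{2}$$

This is the $\Pi$-Legendre condition (50) of [3], whose tensor is $\mathcal E(y,y,u)=-(\omega(y),u)$. The necessary conditions use $a=0$, and the sufficient ones $a>0$. The substitution $y(\tau)\mapsto sy(\tau/s)$ multiplies both sides by $s^3$, so the length of the time interval is immaterial.

Checking (2) is itself an infinite-dimensional extremal problem. Dmitruk and Milyutin solved it for three sets: the whole space, a stripe of codimension one, and an ellipse in the plane; see [3, Sec. 7] and [4]. A general duality formula is the subject of Milyutin's paper [5]. The object dual to a cycle is the following.

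**Definition 1.2.** A locally Lipschitz function $\varphi$ is a *potential* of the pair on $U$ if, for a.e. $y$,

$$Q(y)-(\omega(y)-\nabla\varphi(y),u)\ge0\qquad\forall\,u\in U.\tag{3}$$

A potential is *cubic* if it is a homogeneous polynomial of degree three.

Any potential implies $L_0$. A cubic one makes the Legendre condition algebraic. For instance, for a polytope, (3) is then a system of linear matrix inequalities in the coefficients of $\varphi$, one for each vertex. So we ask: *for which control sets can the potential always be taken cubic?* It turns out that the list of solved cases is essentially the full answer.

**Theorem 1.1.** *For a closed convex set $U\subset R^k$ with $0\in\operatorname{int}U$ the following are equivalent.*

*a) Every pair satisfying $L_0$ has a cubic potential.*

*b) Every pair satisfying $L_a$ with some $a>0$ has a potential of class $C^3$.*

*c) $U$ is $R^k$, a half-space, or a stripe between two parallel hyperplanes; or else $k=2$ and $U$ is bounded by an ellipse or a parabola.*

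Thus a) fails for every bounded polygon, and also for the Euclidean ball when $k\ge3$. The implication c) $\Rightarrow$ a) is, in substance, the work of Dmitruk and Milyutin. We prove it in Sec. 3 because we need it in this form. The new part is the converse, proved in Sec. 4.

Sec. 5 computes an example for the square. Sec. 6 returns to system (1) and shows that the same list governs the smoothness of Krotov functions. Sec. 7 estimates, for symmetric compact sets, how much is lost by using only cubic potentials.

## 2 The polar set and the reduction lemmas

Let $K=\{v:\ (v,u)\le1\ \ \forall u\in U\}$ be the polar of $U$, and $h_K(u)=\max_{v\in K}(v,u)$. Then $K$ is compact and convex, $0\in K$, and $U=\{h_K\le1\}$. Inequality (3) means that $Q\ge0$ and

$$\omega(y)-\nabla\varphi(y)\in Q(y)K.\tag{4}$$

**Lemma 2.1.** *Condition $L_0$ holds if and only if $Q\ge0$ and, for every closed Lipschitz curve,*

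$$\oint(\omega(y),dy)\le\oint Q(y)\,h_K(dy).\tag{5}$$

**Proof.** Sufficiency is clear, since $h_K(\dot y)\le1$ on a cycle. Conversely, a cycle that rests at a point $y$ for a long time gives $Q(y)\ge0$. Given a closed curve $y(s)$, introduce the time $d\tau=(h_K(y')+\varepsilon)\,ds$. Then the velocity lies in $U$. Go from the origin to the curve, run round it $m$ times, and return. Apply (2), divide by $m$, and let $m\to\infty$ and then $\varepsilon\to0$. ∎

Relations (4) and (5) make sense for any nonempty compact convex $K$.

**Definition 2.1.** A pair with $Q\ge0$ is *admissible for $K$* if it satisfies (5). A locally Lipschitz $\varphi$ satisfying (4) a.e. is a *$K$-potential*. The set $K$ has *Property P* if every admissible pair has a cubic $K$-potential.

**Lemma 2.2.** *Let $Q\ge0$.*

*a) A pair that has a $K$-potential is admissible for $K$.*

*b) If $(Q_m,\omega_m)\to(Q,\omega)$, $K_m\to K$ in the Hausdorff metric, and each $(Q_m,\omega_m)$ has a cubic $K_m$-potential, then $(Q,\omega)$ has a cubic $K$-potential.*

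*c) A pair that has a $K$-potential of class $C^3$ has a cubic one.*

**Proof.** a) Mollify the inequality $(\omega-\nabla\varphi,u)\le Q\,h_K(u)$ in $y$, integrate along the curve, and pass to the limit.

b) By (4), the gradients of the cubic potentials are uniformly bounded on the unit sphere. So a subsequence converges.

c) By (4), $|\nabla\varphi(y)|\le C|y|^2$. Hence $s^{-2}\nabla\varphi(sy)\to\nabla p(y)$ as $s\to0$, where $p$ is the cubic Taylor term of $\varphi$ at zero. Inclusion (4) passes to the limit. ∎

If $(Q,\omega)$ satisfies $L_0$, then $(Q+a|y|^2,\omega)$ satisfies $L_a$. So parts b) and c) of the lemma show that assertions a) and b) of Theorem 1.1 are equivalent. Both say that $K$ has Property P. In terms of the polar set, it remains to prove:

$$K\text{ has Property P}\iff\dim K\le1,\ \text{ or }k=2\text{ and }K\text{ is an ellipse}.\tag{6}$$

Here and below, ellipses and ellipsoids are solid. The half-space and the parabolic region arise when $0$ lies on the relative boundary of $K$.

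**Lemma 2.3.** *Property P is invariant under invertible affine maps of $K$. If $K$ has it, $0\in K$, and $\Pi$ is a two-dimensional subspace, then $K\cap\Pi$ has it as a subset of $\Pi$.*

**Proof.** Relations (4) and (5) are preserved when $(K,\omega)$ is replaced by $(K+c,\ \omega+Qc)$. They are also preserved when $K$, $Q$, $\omega$, $\varphi$ are replaced by $A^TK$, $Q(Ay)$, $A^T\omega(Ay)$, $\varphi(Ay)$, with $A$ invertible.

Now let $\Pi=R^2\times\{0\}$ and $y=(x,z)$. Let $(Q,\omega)$ be a pair on $R^2$ admissible for $K\cap\Pi$. The pair $\big(Q(x),(\omega(x),0)\big)$ is admissible for $K$, so it has a cubic $K$-potential $p$. By (4), $|\nabla p(x,z)|\le C|x|^2$. A quadratic form bounded by $C|x|^2$ does not depend on $z$. Therefore all second derivatives of $p$ involving $z$ vanish, and $p=p(x)$. The left side of (4) then lies in $\Pi$, so $p$ is a $(K\cap\Pi)$-potential. ∎

## 3 Sets that have Property P

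**Proposition 3.1.** *If $\dim K\le1$, then $K$ has Property P.*

**Proof.** We may take $K=\{se_1:\ 0\le s\le\beta\}$, $\beta\ge0$. Write $y=(x,z)$ with $x=y_1$. For curves in a hyperplane $x=\text{const}$, the right side of (5) vanishes for both orientations. So an admissible $\omega$ has zero circulation along such curves. Subtracting the gradient of the cubic form $\int_0^1(\omega(x,sz),(0,z))\,ds$, we may assume $\omega=q(y)e_1$, where $q$ is a quadratic form.

Apply (5) to the triangle with successive vertices $0$, $(1,z)$, $(1,z')$. It gives

$$q(1,z)-q(1,z')\le\beta Q(1,z)\qquad\forall\,z,z'.$$

Thus $c=\inf_z q(1,z)$ is finite, and $0\le q-cx^2\le\beta Q$ when $x=1$. By homogeneity and continuity this holds everywhere. So $cx^3/3$ is a $K$-potential. ∎

From now on we identify $R^2$ with the complex plane and denote the closed unit disc by $\mathbb D$. Real $2\times2$ matrices act on it in the usual way, and $w^2$ is the complex square. We shall repeatedly use the identity

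$$(w,w^2)=|w|^2\operatorname{Re}w.\tag{7}$$

**Lemma 3.1.** *Let $N$ be a symmetric positive definite $2\times2$ matrix. The orbit of $\dot w=Nw^2$ through $w=i$ tends to zero at both ends and has finite length.*

**Proof.** Write $w=re^{i\vartheta}$, $q=(N^{-1}w,w)$, and introduce the time $ds=r\,dt$. By (7),

$$\frac{d\vartheta}{ds}=f(\vartheta):=(Ne^{2i\vartheta},ie^{i\vartheta}),\qquad\frac{d\log q}{ds}=\frac{2r^2}{q}\cos\vartheta .$$

We have $f(\pi/2)=N_{11}>0$ and $f(-\pi/2)=f(3\pi/2)=-N_{11}<0$. So, as $s\to\pm\infty$, the angle tends to limits $\vartheta_+\in(\pi/2,3\pi/2)$ and $\vartheta_-\in(-\pi/2,\pi/2)$. Since $\cos\vartheta_+<0<\cos\vartheta_-$, the radius decays exponentially at both ends. Finally, $|dw/ds|\le Cr$. ∎

**Proposition 3.2.** *An ellipse in $R^2$ has Property P.*

**Proof.** Take $K=\mathbb D$ and an admissible pair $(Q,\omega)$. By Lemma 2.2 b) we may assume $Q(y)=|Gy|^2$, with $G$ symmetric and positive definite. Put $\omega_\theta(y)=e^{i\theta}(Gy)^2$, so that $|\omega_\theta|=Q$.

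In the variable $w=e^{i\theta}Gy$, the equation $\dot y=\omega_\theta(y)$ becomes $\dot w=Nw^2$ with $N=e^{i\theta}Ge^{-i\theta}$. Lemma 3.1 gives a closed rectifiable curve on which

$$\oint(\omega_\theta,dy)=\oint Q\,|dy|>0.\tag{8}$$

In particular, the linear form $\operatorname{rot}\omega_\theta=\cos\theta\operatorname{rot}\omega_0+\sin\theta\operatorname{rot}\omega_{\pi/2}$ is nonzero for every $\theta$. Hence every linear form on $R^2$ equals $t\operatorname{rot}\omega_\theta$ for some $\theta$ and some $t\ge0$.

It follows that $\omega=t\omega_\theta+\nabla p$ for a cubic form $p$. Relations (5) and (8) give $t\le1$, so $p$ is a $\mathbb D$-potential. ∎

## 4 Sets that do not have Property P

We shall find finitely many positions and velocities that no cubic form can distinguish from a closed motion, although a nonpolynomial function can.

### 4.1 A finite configuration

Let $\Gamma$ be a closed subset of the unit circle with $-1\notin\Gamma$. Suppose that $n_1,\dots,n_r\in\Gamma$ span $R^2$ and that $\sum\mu_jn_j=0$ for some $\mu_j>0$. Put

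$$m_j=\frac{\mu_j}{1+\operatorname{Re}n_j}>0,\qquad M=\sum m_j\,n_jn_j^T .$$

The matrix $M$ is positive definite. For $x\in R^2$ write $w=M^{-1}x$. Choose $w_j$ with $w_j^2=n_j$, and let $x_j=Mw_j$.

**Lemma 4.1.** *a) For every cubic form $p$ on $R^2$,*

$$\sum m_j\,(\nabla p(x_j),n_j)=0.\tag{9}$$

*b) There is a $C^1$ function $\varphi$ on $R^2$, positively homogeneous of degree three, such that $(\nabla\varphi(x),w^2)>0$ whenever $x\ne0$ and $w^2/|w|^2\in\Gamma$.*

**Proof.** a) The cubes $p=(\eta,x)^3$ span all cubic forms, so it suffices to treat them. Put $\zeta=M\eta$. Then

$$2(\eta,x_j)^2=2(\zeta,w_j)^2=|\zeta|^2+(\zeta^2,n_j).$$

The equality $\sum m_j(1+(n_j,e_1))n_j=0$ says that $\sum m_jn_j=-Me_1$. Therefore, by (7),

$$2\sum m_j(\eta,x_j)^2(\eta,n_j)=-|\zeta|^2(\eta,Me_1)+(\eta,M\zeta^2)=-|\zeta|^2\operatorname{Re}\zeta+(\zeta,\zeta^2)=0 .$$

b) Let $q(x)=(M^{-1}x,x)$. Then $\nabla q=2w$, so $(\nabla q,w^2)=2|w|^2\operatorname{Re}w$. Since $-1\notin\Gamma$, there is $\delta>0$ such that $|\operatorname{Re}w|\ge2\delta|w|$ at all the points in question. Take a smooth function $\chi$ with $\chi(s)=\operatorname{sign}s$ for $|s|\ge\delta$, and put

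$$\varphi(x)=\chi(\operatorname{Re}w/|w|)\,q(x)^{3/2},\qquad\varphi(0)=0.$$

At those points, $(\nabla\varphi,w^2)=3q^{1/2}|w|^2|\operatorname{Re}w|>0$. ∎

**Lemma 4.2.** *Keep these data. Let $K\subset R^2$ be a compact convex set containing $\mathbb D$, with all $n_j\in\partial K$. Write $y=(x,z)\in R^2\times R^{k-2}$, $k\ge2$. Suppose that a positive definite form $Q$ and a quadratic map $\omega:R^k\to R^2$ satisfy $|\omega|\le Q$, and that*

*i) $(\nabla\varphi(x),\omega(y))>0$ whenever $y\ne0$ and $\omega(y)/Q(y)\in\partial K$;*

*ii) there are points $y_j=(x_j,z_j)$ with $Q(y_j)=1$ and $\omega(y_j)=n_j$.*

*Then $K\times\{0\}\subset R^k$ does not have Property P.*

**Proof.** The set of unit vectors $y$ with $\omega/Q\in\partial K$ is compact. On a neighbourhood of it in the sphere, $(\nabla\varphi,\omega)$ is bounded below by a positive constant. There $|\omega-\varepsilon\nabla\varphi|<|\omega|\le Q$ for all small $\varepsilon>0$. On the rest of the sphere, $\omega/Q$ stays in a compact subset of $\operatorname{int}K$.

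Hence, for a small $\varepsilon>0$, we have $(\omega-\varepsilon\nabla\varphi)/Q\in\operatorname{int}K$ on the whole sphere. By compactness there is $t>1$ with

$$t\omega-\nabla(t\varepsilon\varphi)\in QK .$$

As $\varphi$ does not depend on $z$, Lemma 2.2 a) shows that $(Q,(t\omega,0))$ is admissible for $K\times\{0\}$.

Suppose that this pair has a cubic potential $p$. The $z$-components of (4) give $p=p(x)$. A supporting line of $K$ at $n_j$ also supports $\mathbb D$, so $(v,n_j)\le1$ for all $v\in K$. Evaluating (4) at $y_j$, we obtain

$$t-(\nabla p(x_j),n_j)\le1 .$$

Multiply by $m_j$ and sum. By (9), $t\le1$, a contradiction. ∎

### 4.2 Two obstructions

**Proposition 4.1.** *A compact convex set $K\subset R^2$ with nonempty interior that is not an ellipse does not have Property P.*

**Proof.** After an affine map, the ellipse of maximal area in $K$ is $\mathbb D$. By John's theorem [7, 8], the contact set $\Gamma=\partial\mathbb D\cap\partial K$ contains points $n_j$ with $\sum\mu_jn_j=0$ and $\sum\mu_jn_jn_j^T=I$ for some $\mu_j>0$. Since $K\ne\mathbb D$, the set $\Gamma$ is not the whole circle. After a rotation, $-1\notin\Gamma$.

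Apply Lemma 4.2 with $k=2$, $Q=|w|^2$ and $\omega=w^2$. Condition i) is Lemma 4.1 b), and ii) holds with $y_j=x_j$. ∎

**Proposition 4.2.** *For $k\ge3$, the set $\mathbb D\times\{0\}\subset R^k$ does not have Property P.*

**Proof.** Let $\Gamma=\{n_1,n_2,n_3\}$ consist of the cube roots of unity, with $\mu_j=1$. The vectors $x_1,x_2$ are independent. So we can choose linearly independent $y_j=(x_j,z_j)$, $j=1,2,3$, and complete them to a basis of $R^k$. In the corresponding coordinates $\eta_1,\dots,\eta_k$, put

$$Q=\sum_{j=1}^k\eta_j^2,\qquad\omega=\sum_{j=1}^3\eta_j^2\,n_j .$$

Then $|\omega|\le Q$, with equality only at the points $y=sy_j$, $j\le3$. At such a point $x=sx_j$ and $\omega=s^2n_j=w^2$. Thus both conditions of Lemma 4.2 hold. ∎

### 4.3 Proof of Theorem 1.1

By Sec. 3, only the forward implication in (6) remains. Let $K$ have Property P and $d=\dim K\ge2$. Translate $K$ so that $0$ is in its relative interior. By Lemma 2.3 and Proposition 4.1, each section of $K$ by a two-dimensional subspace of its linear hull is an ellipse.

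It follows, by a classical argument, that $K$ is an ellipsoid in its linear hull. Indeed, on each such subspace the gauge of $K$ is the sum of a linear form and a Euclidean norm. So the odd part of the gauge is linear, and its even part obeys the parallelogram law. The gauge is therefore the support function of an ellipsoid, and $K$ is the polar ellipsoid.

If $k=2$, we are done. If $k\ge3$, then $K$ is affinely equivalent to each of the sets

$$K_\varepsilon=\{v\in R^d\times\{0\}:\ v_1^2+v_2^2+\varepsilon^{-2}(v_3^2+\dots+v_d^2)\le1\}.$$

They contain $\mathbb D\times\{0\}$ and tend to it as $\varepsilon\to0$. A pair admissible for $\mathbb D\times\{0\}$ is admissible for every $K_\varepsilon$, and so has a cubic $K_\varepsilon$-potential. By Lemma 2.2 b), the set $\mathbb D\times\{0\}$ has Property P. This contradicts Proposition 4.2. ∎

## 5 An example: the square

Let $U=\{|u_1|+|u_2|\le1\}$, so that $K=[-1,1]^2$. Take $Q=|y|^2$ and $\omega=(0,\ by_1y_2)$, $b\ge0$. Let $\alpha\approx0.467$ be the positive root of $4\alpha^3+7\alpha^2-2\alpha-1=0$.

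**Proposition 5.1.** *This pair has a cubic potential if and only if $b\le4$. It satisfies $L_0$ if and only if*

$$b\le b_*=2+\alpha+1/\alpha\approx4.608 .$$

**Proof.** A potential is the same as a field $\theta=\omega-\nabla\varphi$ with $|\theta_1|,|\theta_2|\le|y|^2$ and $\partial_1\theta_2-\partial_2\theta_1=by_2$ in the sense of distributions.

If the $\theta_i$ are quadratic forms, their partial derivatives at $(0,1)$ are at most $2$ in modulus, so $b\le4$. For such $b$, the field $\frac b4(-|y|^2,\ 2y_1y_2)$ will do.

Now let $b=b_*$ and $\beta=1+b/2$. In the first quadrant put

$$\theta=\begin{cases}\big(-|y|^2,\ (b-2)y_1y_2\big),&y_1\le\alpha y_2,\\[2pt]\big(|y|^2-(y_1-\beta y_2)^2/\beta,\ \ |y|^2\big),&y_1\ge\alpha y_2.\end{cases}$$

Both pieces have curl $by_2$. Their second components agree on the ray $y_1=\alpha y_2$. Their first components agree there when $(\beta-\alpha)^2=2\beta(1+\alpha^2)$, which reduces to $(\alpha+1)^2(4\alpha^3+7\alpha^2-2\alpha-1)=0$.

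In the first sector, $|\theta_2|\le|y|^2$ because $(s-\alpha)(s-1/\alpha)\ge0$ for $0\le s\le\alpha$. In the second sector, $\theta_1\le|y|^2$ is obvious. Also,

$$\theta_1(1,s)+1+s^2=(2-\beta)s^2+2s+2-1/\beta$$

is concave, positive at $s=0$ and zero at $s=1/\alpha$. So $\theta_1\ge-|y|^2$ there.

Extend $\theta_1$ evenly and $\theta_2$ oddly in each variable. The only discontinuity is that of the normal component on the line $y_2=0$. So the equation for the curl holds in the whole plane. This proves $L_0$ for $b=b_*$, and hence for smaller $b$.

Finally, consider the pentagon with successive vertices $0$, $(\alpha,\alpha/\beta)$, $(\alpha,1)$, $(-\alpha,1)$, $(-\alpha,\alpha/\beta)$. On each side, $(\theta,dy)=|y|^2(|dy_1|+|dy_2|)$. Hence (5) is an equality of positive numbers on this pentagon for $b=b_*$, and it fails for $b>b_*$. ∎

## 6 Smoothness of Krotov functions

In this section $U$ is any compact convex set with nonempty interior. Consider Problem B: minimize

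$$J=\int\big[l_0(x,t)+(l(x,t),u)\big]\,dt$$

on a fixed interval, subject to (1), with fixed endpoints. All data are of class $C^\infty$. Let $\hat w=(\hat x,\hat u)$ be an admissible process with costate $\psi(t)$, and put $H=(\psi,f_0+Fu)-l_0-(l,u)$.

**Assumption 1.** The control $\hat u$ is $C^\infty$, $\hat u(t)\in\operatorname{int}U$, and $\operatorname{rank}F(\hat x(t),t)=k$ for all $t$.

**Assumption 2.** Along $\hat w$ we have $\dot\psi=-H_x$ and $H_u=0$, and the matrix $H_{ux}F$ is symmetric (the Goh condition).

For a function $S(x,t)$, write $\dot S=S_t+(S_x,f_0+Fu)$. This is a function of $(x,u,t)$.

**Definition 6.1** (cf. [9]). A $C^1$ function $S$, defined near the graph of $\hat x$ over an interval $\Delta$, is a *Krotov function* on $\Delta$ if $S_x(\hat x(t),t)=\psi(t)$ and

$$R:=l_0+(l,u)-\dot S\ge0\quad\forall\,u\in U,\qquad R(\hat x(t),\hat u(t),t)=0 .$$

For a nearby trajectory with the same endpoints on $\Delta$, the increment of the cost is $\int_\Delta R\,dt$. So $S$ certifies a strong minimum on $\Delta$.

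In the classical calculus of variations, the strengthened Legendre condition provides a smooth local field of extremals, and with it a smooth $S$. For singular arcs with vector control, Chittaro and Stefani [10] give a smooth Hamiltonian construction under a higher order Goh condition, with no bound on the control. We show that under Dmitruk's condition the attainable smoothness is decided by the shape of $U$. Gaps between continuous, Lipschitz and differentiable solutions of dissipation inequalities were studied by Rosier and Sontag [11].

### 6.1 A normal form

We work near an instant $t_*$. Replace $u$ by $u-\hat u(t)$, so that the control set becomes $U(t)=U-\hat u(t)$. Make a smooth time-dependent affine change of $x$, after which $\hat x=0$ and $F(0,t)u=(u,0)$. Writing $x=(y,\xi)$, $y\in R^k$, we have, uniformly for bounded $u$,

$$\dot y=u+O(|x|),\qquad\dot\xi=O(|x|).\tag{10}$$

Put $S_1=(\psi(t),x)+\int^t l_0(0,s)\,ds$. By Assumption 2,

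$$l_0+(l,u)-\dot S_1=(N(t)y+N'(t)\xi,\ u)+O(|x|^2),$$

where $(N,N')=-H_{ux}$ and $N$ is symmetric. Put $S_2=\frac12(Ny,y)+(N'\xi,y)$. By (10),

$$L:=l_0+(l,u)-\dot S_1-\dot S_2=L^{(2)}(x,u,t)+O(|x|^3),$$

where $L^{(2)}$ is a quadratic form in $x$ with coefficients affine in $u$. Define a pair by

$$L^{(2)}((y,0),u,t)=Q_t(y)-(\omega_t(y),u).\tag{11}$$

This is the pair of [3]. Indeed, $L^{(2)}(x,0,t)$ is the integrand of the second variation after its terms containing the control have been integrated by parts. The part of (11) linear in $u$ is

$$-\tfrac12H_{uxx}(x,x,u)+\big(H_{ux}[(F_xx)u],\ y\big),\qquad x=(y,0),$$

which is the cubic term (17), (21) of [3].

### 6.2 The alternative

The following form of the duality between cycles and potentials is proved in the Appendix.

**Lemma 6.1.** *Suppose that a pair satisfies $L_a$, $a>0$, on a compact convex set containing $0$ in its interior. Then $(Q-\frac a2|y|^2,\ \omega)$ has a potential on this set that is positively homogeneous of degree three and $C^\infty$ outside the origin.*

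Such a potential has Lipschitz second derivatives, i.e. it is of class $C^{2,1}$.

**Theorem 6.1.** *i) Let Assumptions 1 and 2 hold, and let $(Q_{t_*},\omega_{t_*})$ satisfy $L_a$ on $U(t_*)$ with some $a>0$. Then on a neighbourhood of $t_*$ there is a Krotov function of class $C^{2,1}$ with $R\ge c|x-\hat x(t)|^2$, $c>0$. If $U$ is a segment or a planar ellipse, it can be taken of class $C^\infty$.*

*ii) Let Assumptions 1 and 2 hold. If there is a $C^3$ Krotov function on $\Delta$, then $(Q_t,\omega_t)$ has a cubic potential on $U(t)$ for every $t\in\Delta$.*

*iii) Let $U$ be neither a segment nor a planar ellipse, and fix any constant $\hat u\in\operatorname{int}U$. There is a Problem B with polynomial data in which the hypotheses of i) hold at every instant and $\hat w$ is a strict global minimum, but no $C^3$ Krotov function exists on any subinterval.*

**Proof.** i) Take $\varphi$ from Lemma 6.1. For a segment or an ellipse, take instead the cubic potential of $(Q_{t_*}-a|y|^2,\omega_{t_*})$ given by Theorem 1.1. By homogeneity and compactness,

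$$Q_t(y)-(\omega_t(y)-\nabla\varphi(y),u)\ge\tfrac a3|y|^2\qquad\forall\,u\in U(t)$$

for all $t$ near $t_*$. Put

$$S=S_1+S_2-\varphi(y)-C(t-t_*)|\xi|^2 .$$

Then $S_x(0,t)=\psi(t)$, and $R$ vanishes at $x=0$. From (10) and (11) we get, with constants $c_i$ independent of $C>0$,

$$R\ge\tfrac a3|y|^2-c_1(|y||\xi|+|\xi|^2)+C|\xi|^2-c_2C|t-t_*||x|^2-c_3|x|^3 .$$

Choose $C$ so that the first three terms together are at least $\frac a4|x|^2$. Then $R\ge\frac a8|x|^2$ for small $|t-t_*|$ and $|x|$.

ii) Put $\sigma=S-S_1-S_2$, so that $R=L-\dot\sigma$. We have $\sigma_x(0,t)=0$, and $R(0,0,t)=0$ gives $\sigma_t(0,t)=0$. Hence $R(0,u,t)=0$ for all $u\in U(t)$. Since $R\ge0$,

$$0=R_x(0,u,t)=-\sigma_{xx}(0,t)\,(u,0)\qquad\forall\,u\in U(t).$$

Thus $\sigma_{yy}(0,t)$ and $\sigma_{\xi y}(0,t)$ vanish for all $t$. On the subspace $\xi=0$ it follows that

$$\sigma_t=o(|y|^2),\qquad\sigma_\xi=O(|y|^2),\qquad\sigma_y=\nabla p(y)+o(|y|^2),$$

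where $p$ is the cubic Taylor term of $\sigma(\cdot,0,t)$. By (10) and (11),

$$0\le R((y,0),u,t)=Q_t(y)-(\omega_t(y)+\nabla p(y),u)+o(|y|^2).$$

By homogeneity, $-p$ is a cubic potential.

iii) By Theorem 1.1, there is a pair satisfying $L_a$ on $U-\hat u$, with $a>0$, that has no cubic potential. Consider the problem

$$\int_0^T\big[Q(x)-(\omega(x),u-\hat u)\big]dt\to\min,\qquad\dot x=u-\hat u,\quad u\in U,\quad x(0)=x(T)=0 .$$

For $\hat x=0$ the only costate is $\psi=0$, and $(Q_t,\omega_t)=(Q,\omega)$. By (2), $J\ge a\int|x|^2dt$, so the minimum is strict and global. It remains to apply ii). ∎

For the square, Proposition 5.1 makes iii) explicit. One may take the cost $\int(x_1^2+x_2^2-\frac92x_1x_2u_2)\,dt$, with $\dot x=u$ and $|u_1|+|u_2|\le1$.

## 7 The loss caused by cubic potentials

Let $U=-U$ be compact and convex, with $0\in\operatorname{int}U$. Denote by $\kappa(U)$ the infimum of all $\kappa\ge1$ such that every pair satisfying $L_0$ on $U$ has a cubic potential on $U/\kappa$. The last requirement means $\omega-\nabla p\in\kappa QK$. By Theorem 1.1 and Lemma 2.2 b), $\kappa(U)=1$ only for a segment and a planar ellipse.

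**Theorem 7.1.** *i) For every such $U\subset R^k$,*

$$\kappa(U)\le9\sqrt k\,\big(1+3\lceil\log_2k\rceil\big).$$

*For an ellipsoid, the factor $\sqrt k$ can be omitted.*

*ii) For the cross-polytope $U=\{\sum|u_j|\le1\}$ we have $\kappa(U)\ge c\sqrt k$, with an absolute constant $c>0$.*

So the algebraic test determines the largest dilation of $U$ allowed by $L_0$ to within a factor depending only on the dimension. The worst such factor is $\sqrt k$ up to a logarithm. We do not know whether the logarithm is needed.

Estimates of a similar kind for Whitney constants are due to Brudnyi and Kalton [12]. The dyadic splitting below is the standard device for triangular truncation; cf. [13]. In both parts we use the trilinear form

$$T(y;u,v)=(\omega'(y)u,v)-(\omega'(y)v,u),$$

which does not change when a gradient is subtracted from $\omega$.

**Proof of i).** By Lemma 2.2 b) we may assume that $Q$ is positive definite. John's theorem [7] gives a Euclidean norm within a factor $\sqrt k$ of the norm $h=h_K$. Diagonalize it simultaneously with $Q$. We obtain coordinates in which

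$$Q=|y|^2,\qquad|Du|\le h(u)\le\delta|Du|,\qquad D=\operatorname{diag}(d_1,\dots,d_k),\quad0<d_1\le\dots\le d_k .$$

Here $\delta=\sqrt k$ in general, and $\delta=1$ for an ellipsoid.

Apply (5), with both orientations, to the parallelogram centred at $y$ with sides $|y|u/(2|u|)$ and $|y|v/(2|v|)$. On it $Q\le\frac94|y|^2$, and the circulation is $\pm|y|^2T(y;u,v)/(4|u||v|)$. Hence

$$|T(y;u,v)|\le9|y|\big(|v|h(u)+|u|h(v)\big).$$

If $u$ is supported on the indices $\le j$ and $v$ on the indices $\ge j$, then $|Du||v|\le|u||Dv|$. For such $u,v$,

$$|T(y;u,v)|\le18\,\delta\,|y|\,|u|\,|Dv|.\tag{12}$$

For a set of indices $I$, let $y_I$ be the corresponding coordinate projection of $y$. Define the cubic form

$$p(y)=\sum_j\int_0^{y_j}\omega_j(y_{>j}+se_j)\,ds .$$

Differentiation gives

$$\omega_l(y)-\partial_lp(y)=\sum_{j<l}\int_0^{y_j}T(y_{>j}+se_j;\ e_j,e_l)\,ds .$$

Therefore

$$(\omega-\nabla p,v)=\frac12\sum_jy_j^2\,T(e_j;e_j,v_{>j})+\sum_{j<\min(i,l)}y_iy_jv_l\,T(e_i;e_j,e_l).\tag{13}$$

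By (12), the first term is at most $9\delta|y|^2|Dv|$.

To estimate the second, put $m=\lceil\log_2k\rceil$ and consider the dyadic intervals of lengths $2,4,\dots,2^m$ in $\{1,\dots,2^m\}$, ignoring indices above $k$. For each interval, let $I$ and $I'$ be its left and right halves, and let $I''$ consist of all indices to the right of it. If $j<\min(i,l)$, exactly one interval has $j\in I$ and $\min(i,l)\in I'$. So the second term of (13) is the sum, over all the intervals, of

$$T(y_{I'};\,y_I,\ v_{I'\cup I''})+T(y_{I''};\,y_I,\ v_{I'}).$$

By (12), this expression is at most $18\delta\big(|y_{I'}||y_I||Dv|+|y||y_I||Dv_{I'}|\big)$. Intervals of equal length are disjoint. By the Cauchy–Schwarz inequality, they contribute at most $27\delta|y|^2|Dv|$ together. There are $m$ lengths, so

$$(\omega-\nabla p,v)\le9\delta(1+3m)\,Q(y)\,h(v)\qquad\forall\,y,v .$$

This is the required inclusion. ∎

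**Proof of ii).** Dilation of $U$ does not change $\kappa(U)$. So we may take $K=[-k^{-1/2},k^{-1/2}]^k$, and we may assume that $k$ is large.

By Kashin's theorem [14], there are an absolute constant $c_0>0$ and a subspace $Y\subset R^k$ of dimension $\lfloor k/2\rfloor$ such that

$$h_K(u)=k^{-1/2}\sum|u_j|\ge c_0|u|\qquad\forall\,u\in Y.$$

Thus the orthogonal projection of $K$ onto $Y$ contains the ball of radius $c_0$ in $Y$.

Write $y=y'+y''\in Y\oplus Y^\perp$. Among orthonormal coordinates on $Y$, single out $b\in R$ and $\alpha,\beta\in R^n$, where $n=\lfloor(\dim Y-1)/2\rfloor$. Define $\omega(y)=\omega(y')\in Y$ by

$$(\omega(y),dy)=b\,(\alpha,d\beta).$$

Then $|\omega(y)|\le|y'|^2/2$. So for each unit $y'$ there is $g\in Y^\perp$ with $\omega(y')+g\in(2c_0)^{-1}K$. A partition of unity gives a smooth map $G$ from the unit sphere of $Y$ to $Y^\perp$ with $\omega+G\in c_0^{-1}K$. Extend $G$ to $Y$ by positive homogeneity of degree two, and put $\varphi(y)=-(G(y'),y'')$. Then, with some $C=C(k)$,

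$$\omega-\nabla\varphi=\omega(y')+G(y')+G'(y')^Ty''\in\big(c_0^{-1}|y'|^2+C|y'||y''|\big)K .$$

Hence $\varphi$ is a $K$-potential for $Q=2c_0^{-1}|y'|^2+C'|y''|^2$, if $C'$ is large enough. So $(Q,\omega)$ satisfies $L_0$.

Suppose that $\theta=\omega-\nabla p\in\kappa QK$ for a cubic form $p$. Each of the $k$ standard components of $\theta$ is a quadratic form, and on $Y$

$$|\theta_j(y)|\le\frac{2\kappa}{c_0\sqrt k}\,|y|^2 .$$

Let $e$ be the unit vector of the $b$-axis. The gradient of $\theta_j|_Y$ at $e$ has length at most $4\kappa/(c_0\sqrt k)$. So the map $\theta'(e):Y\to R^k$ has Hilbert–Schmidt norm at most $4\kappa/c_0$. Consequently the form $T(e;\cdot,\cdot)$ on $Y$ has Hilbert–Schmidt norm at most $8\kappa/c_0$. But

$$T(e;u,v)=(u_\alpha,v_\beta)-(v_\alpha,u_\beta),$$

and this form has norm $\sqrt{2n}$. Thus $\kappa\ge c_0\sqrt{2n}/8$. ∎

## APPENDIX

**Proof of Lemma 6.1.** We use the usual value function argument, followed by a smoothing that preserves homogeneity. Denote the control set by $U$, and put

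$$\ell(y,u)=Q(y)-a|y|^2-(\omega(y),u).$$

Let $W(y)$ be the infimum of $\int\ell(y(\tau),\dot y(\tau))\,d\tau$ over all Lipschitz paths of finite duration from $y$ to $0$ with velocities in $U$.

Since $U$ contains a ball about $0$, a straight path gives $W(y)\le C|y|^3$. Any competing path, preceded by a straight path from $0$ to $y$, is a cycle. So $L_a$ gives $W(y)\ge-C|y|^3$. The substitution $y(\tau)\mapsto sy(\tau/s)$ shows that $W$ is positively homogeneous of degree three.

For $u\in U$ and $s>0$,

$$W(y)\le\int_0^s\ell(y+\tau u,u)\,d\tau+W(y+su).$$

Hence $W$ is locally Lipschitz. At each point of differentiability,

$$|\nabla W(y)|\le C|y|^2,\qquad\ell(y,u)+(\nabla W(y),u)\ge0\quad\forall\,u\in U.$$

Let $\rho$ be a smooth probability density on $k\times k$ matrices, supported within distance $\varepsilon$ of the identity. Put

$$\varphi(y)=\int W(gy)\,\rho(g)\,dg .$$

This function is positively homogeneous of degree three. Near any $y_0\ne0$ write $y=A(y)y_0$, with $A(y)$ smooth and invertible. The substitution $g\mapsto gA(y)^{-1}$ moves the dependence on $y$ into the density, so $\varphi$ is smooth there.

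For fixed $y\ne0$, the function $W$ is differentiable at $gy$ for a.e. $g$. Since $U$ is bounded, for $u\in U$ and such $g$ in the support of $\rho$,

$$(\nabla W(gy),gu)\ge-\ell(gy,u)-C\varepsilon|y|^2\ge-\ell(y,u)-C'\varepsilon|y|^2 .$$

Integration in $g$ gives $\ell(y,u)+(\nabla\varphi(y),u)\ge-C'\varepsilon|y|^2$. It remains to choose $\varepsilon$ with $C'\varepsilon\le a/2$. ∎

## References

[1] A.V. Dmitruk, *Quadratic conditions for a Pontryagin minimum in an optimal control problem, linear in the control, with a constraint on the control,* Soviet Math. Doklady, 1983, v. 28, No. 2, p. 364–368.

[2] A.V. Dmitruk, *Quadratic conditions for a Pontryagin minimum in an optimal control problem linear in the control, I, II,* Math. USSR Izvestiya, 1987, v. 28, No. 2, p. 275–303; 1988, v. 31, No. 1, p. 121–141.

[3] A.V. Dmitruk, *Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem,* Proc. Symp. Pure Math., v. 64, Amer. Math. Soc., 1999, p. 163–198.

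[4] A.V. Dmitruk, A.A. Milyutin, *New Legendre type conditions for optimal control problems, linear in the control,* Proc. European Control Conference, Brussels, 1997, p. 868–872.

[5] A.A. Milyutin, *On a duality formula for multidimensional vector fields,* Russian J. Math. Physics, 1995, v. 3, No. 1, p. 81–112.

[6] B.S. Goh, *Necessary conditions for singular extremals involving multiple control variables,* SIAM J. Control, 1966, v. 4, No. 4, p. 716–731.

[7] F. John, *Extremum problems with inequalities as subsidiary conditions,* Studies and Essays Presented to R. Courant, Interscience, New York, 1948, p. 187–204.

[8] K. Ball, *Ellipsoids of maximal volume in convex bodies,* Geom. Dedicata, 1992, v. 41, p. 241–250.

[9] V.F. Krotov, *Global Methods in Optimal Control Theory,* Marcel Dekker, New York, 1996.

[10] F. Chittaro, G. Stefani, *Minimum-time strong optimality of a singular arc: the multi-input non involutive case,* ESAIM Control Optim. Calc. Var., 2016, v. 22, No. 3, p. 786–810; arXiv:1404.7336.

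[11] L. Rosier, E.D. Sontag, *Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control,* Systems & Control Letters, 2000, v. 41, p. 237–249.

[12] Yu.A. Brudnyi, N.J. Kalton, *Polynomial approximation on convex subsets of $R^n$,* Constr. Approx., 2000, v. 16, p. 161–199.

[13] S. Kwapień, A. Pełczyński, *The main triangle projection in matrix spaces and its applications,* Studia Math., 1970, v. 34, p. 43–68.

[14] B.S. Kashin, *Diameters of some finite-dimensional sets and classes of smooth functions,* Math. USSR Izvestiya, 1977, v. 11, No. 2, p. 317–333.
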